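# Convergence of Online Q-Learning with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Online GPQ labels each transition once, with a Bellman target computed from the current Gaussian process (GP) posterior mean, and conditions the GP on that label. Its convergence has been known only for a fixed basis and under a restrictive matrix inequality. We prove that, in ergodic MDPs with bounded transition densities, it converges almost surely to the optimal Q-function along one trajectory of any fixed exploring policy. This holds at every discount factor and every noise level, without target networks, replay, Bellman completeness or smoothness of $Q^*$.

When the behavior policy changes over time, the algorithm can diverge at every noise level and every positive discount factor, even with an RBF kernel and independent states. Making each label's noise variance proportional to the probability of the chosen action restores convergence for every adaptive rule that keeps action probabilities bounded below. With polynomial forgetting, the algorithm also attains the minimax exponent of nonparametric regression. We extend the analysis to sparse dictionaries and to $\epsilon$-greedy exploration with constant noise.

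## 1 Introduction

Tabular Q-learning converges to $Q^*$ under any behavior that keeps exploring [2]. Chowdhary, Liu, Grande, Walsh, How and Carin [1] proposed GPQ to carry this property to continuous state spaces, using a GP that selects its own basis. They identified the GP noise variance as the parameter that governs stability. Their batch guarantee needs a variance that grows with the density of the data. Their online guarantee concerns a fixed basis and assumes an inequality modeled on that of Melo et al. [3]. Whether the online algorithm learns $Q^*$ without such a condition remained open.

There are two obstacles. GP regression can expand the supremum norm, so the tabular proof fails. The posterior is also a fit to labels produced by all earlier iterates, so it does not apply the Bellman operator to any single function.

This paper settles the question for ergodic MDPs with bounded transition densities.

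- No constant noise variance, however large, makes Online GPQ stable under all exploring behaviors (Theorem 1).
- Online GPQ converges almost surely whenever the action probability divided by the noise variance is a fixed function of the state and action (Theorem 2). This covers the unmodified algorithm under a fixed policy, and a one-line modification under arbitrary adaptive exploration.
- The same theorem gives rates. With forgetting, the exponent is minimax optimal when only $Q^*$ is assumed smooth (Corollary 1).
- A fine enough finite dictionary achieves its best approximation error up to a constant (Theorem 3). Unmodified $\epsilon$-greedy GPQ converges with high probability after a warm-up, when optimal actions are unique (Theorem 4).

To our knowledge, Theorem 2 is the first almost sure convergence result to $Q^*$ for online off-policy Q-learning on continuous states that needs no nonexpansive approximator, no completeness assumption and no restriction on the discount factor.

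## 2 Background

### 2.1 Reinforcement Learning

We consider an MDP with a standard Borel state space $\mathcal S$, a finite action set $\mathcal A$, transition kernel $P$, rewards $|r_t|\le R$ with mean $r$, and discount factor $\gamma\in[0,1)$. Write $z=(s,a)$. The Bellman operator is
$$Tf(z)=r(z)+\gamma\int\max_b f(s',b)\,P(ds'|z),$$
and $Q^*$ is its fixed point.

The agent follows one trajectory. Let $\mathcal F_t$ be the history up to and including $(r_t,s_{t+1})$. The action $a_t$ is drawn from an $\mathcal F_{t-1}$-measurable distribution $\pi_t$. The behavior is *fixed* if $\pi_t=\pi(\cdot|s_t)$ for a single policy $\pi$.

**Assumption 1.** *There are a probability measure $\nu$, an integer $m\ge1$ and constants $C_P,c_P,\epsilon>0$ such that:*

1. *$P(\cdot|z)\le C_P\nu$ for all $z$;*
2. *from any state, the law of the state after $m$ uniformly random actions is at least $c_P\nu$;*
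3. *$\pi_t(a)\ge\epsilon$ for all $t$ and $a$.*

No continuity is assumed. Let $\mu$ be the product of $\nu$ and counting measure on $\mathcal A$, and let $\|\cdot\|$ be the $L^2(\mu)$ norm. For any bounded $h$, Cauchy–Schwarz gives
$$\|Tf-Tg\|_\infty\le\gamma\|h\|_\infty+\sqrt{C_P}\,\|f-g-h\|.\tag{1}$$
If $\pi$ is greedy for $f$, summing the discounted action gaps along a trajectory gives
$$\|Q^*-Q^\pi\|_\infty\le\frac{2\sqrt{C_P}}{1-\gamma}\min_{c\in\mathbb R}\|f-Q^*-c\|.\tag{2}$$
Thus $L^2$ error controls the loss of the learned policy.

### 2.2 Related Work

With a fixed finite basis, Online GPQ is a version of the fixed point Kalman filter of Choi and Van Roy [4], whose theory requires a contraction in the sampling norm. For control, Melo et al. [3] assume $\mathbb E[f(s,a)^2]\ge\gamma^2\mathbb E[(\max_bf(s,b))^2]$ on the span of the features. If that span is dense, testing indicator functions shows that this forces $\gamma^2\le1/|\mathcal A|$. Suitably optimistic policies keep linear Q-learning bounded, but do not guarantee convergence to $Q^*$ [5].

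Convergence on continuous states is known for averagers and other architectures designed to be stable in the supremum norm [6, 7, 8]. GP posterior means are generally not of this kind. Zanette and Wainwright [9] analyze streaming second-order Q-learning with target networks under exact or approximate Bellman closure. Bloor et al. [10] prove almost sure convergence of a finite-horizon GP method under a completeness assumption. Grande et al. [11] showed that GPQ can be exponentially slow and proposed a different algorithm.

Bounded transition densities replace completeness in the batch results of Xie and Jiang [12] and, for policy evaluation, Chen and Qi [13]. Their estimators are not Q-learning recursions.

Several ingredients of our proofs are borrowed. The use of compactness to stabilize projections comes from the numerical analysis of integral equations [14]. Conditioning on a lagged past is standard for Markovian noise [15], and inverse probability weights are classical in statistics. Zhao and Lai [7] discard old labels to improve rates. That the slowest error mode of tabular Q-learning is a constant shift is exploited in [16].

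### 2.3 Gaussian Processes

Let $k$ be a measurable kernel on $\mathcal S\times\mathcal A$ with $k(z,z)\le1$, separable reproducing kernel Hilbert space $\mathcal H$, and features $\phi(z)=k(z,\cdot)$. Given labels $y_i$, noise variances $\omega_i^2$ and a forgetting exponent $p\ge0$, put $w_i=\omega_i^{-2}$ and
$$\hat Q_t=\arg\min_{f\in\mathcal H}\ \sum_{i\le t}(i/t)^p\,w_i\,(y_i-f(z_i))^2+\|f\|_{\mathcal H}^2.\tag{3}$$
This is the GP posterior mean when label $i$ has variance $\omega_i^2(t/i)^p$.

**Algorithm 1** Online GPQ with per-label noise

1. Set $\hat Q_0=0$. For $t=1,2,\dots$, repeat steps 2–4.
2. Draw $a_t\sim\pi_t$ and choose $\omega_t^2$ from $\mathcal F_{t-1}$ and $a_t$.
3. Observe $(r_t,s_{t+1})$ and set $y_t=r_t+\gamma\max_b\hat Q_{t-1}(s_{t+1},b)$.
4. Compute $\hat Q_t$ from (3), leaving all earlier labels unchanged.

The variances $\omega_t^2$ always lie between two positive constants. The *unmodified* algorithm of [1], before sparsification, has $\omega_t^2=\omega^2$ and $p=0$.

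**Assumption 2.** *$\mathcal H$ is dense in $L^2(\mu)$, and for some $\alpha\in(0,1)$ and $C_k$,*
$$f(z)^2\le C_k\,t^{-\alpha}\big(\|f\|_{\mathcal H}^2+t\|f\|^2\big)\qquad\text{for all }f\in\mathcal H,\ z,\ t\ge1.\tag{4}$$

Inequality (4) says that the posterior variance under evenly spread data decays polynomially.

For the standard examples, let $\mathcal S$ be a $d$-dimensional cube or torus, let $\nu$ have a density bounded above and below, and use one GP per action. The Matérn kernel of smoothness $b$ has $\mathcal H=H^{b+d/2}$. The Gagliardo–Nirenberg inequality $\|f\|_\infty\le C\|f\|^{\alpha}\|f\|_{\mathcal H}^{1-\alpha}$ then gives (4) with $\alpha=2b/(2b+d)$. The RBF space is dense and embeds in every Sobolev space, so it admits every $\alpha<1$.

We measure approximation error by
$$\Delta_t(f)=\inf_{h\in\mathcal H}\big\{\|f-h\|+t^{-1/2}\|h\|_{\mathcal H}\big\}.$$
These seminorms are bounded by $\|f\|$ and decrease to zero. They therefore tend to zero uniformly on compact subsets of $L^2(\mu)$.

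## 3 Off-Policy RL with Frozen Labels

### 3.1 Divergence with Constant Noise

We first show that raising the noise level does not suffice online.

**Theorem 1.** *For every $\gamma\in(0,1)$ there is $\epsilon>0$ with the following property. Fix any $\omega^2>0$, any $\delta>0$ and any bandwidth of the wrapped RBF kernel on the circle. There are a seven-action MDP with independent uniform states and smooth deterministic rewards, and a deterministic sequence of policies with all action probabilities at least $\epsilon$, for which unmodified Online GPQ satisfies $\|\hat Q_t\|\to\infty$ with probability at least $1-\delta$.*

The proof is in Appendix B. The policies place old and new labels on interleaved sets near the resolution limit of the GP. The posterior reads the change over time as a steep slope in space, and the maximum over actions turns that slope into larger labels. The example satisfies both assumptions and is Bellman complete, since $Tf\in\mathcal H$ for every $f$.

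### 3.2 Convergence with Balanced Noise

Call the noise *balanced* if
$$\pi_t(a_t)/\omega_t^2=\chi(s_t,a_t)\qquad\text{for all }t,$$
for one function $\chi$ bounded between positive constants. Constant noise is balanced under a fixed behavior. The choice
$$\omega_t^2=\omega^2\,\pi_t(a_t)$$
is balanced under every behavior, including that of Theorem 1.

Let $\lambda_P=\sup_{z,z',B}|P(B|z)-P(B|z')|\le1$.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let the noise be balanced. For every $\gamma<1$ and $p\ge0$, the following hold almost surely.*

*(a) $\|\hat Q_t-Q^*\|\to0$.*

*(b) There is a constant $\theta\in(0,1]$, depending only on Assumption 1 and the bounds on the noise, with $\theta=1$ for fixed behavior, such that the following holds. If*
$$0<\kappa<\min\{\alpha/2,\ \theta(1+p)(1-\gamma)\}\quad\text{and}\quad\Delta_t(Q^*)=O(t^{-\kappa}),$$
*then $\|\hat Q_t-Q^*\|=O(t^{-\kappa})$.*

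*(c) Suppose the behavior is fixed, $0<\kappa<\min\{\alpha/2,(1+p)(1-\gamma\lambda_P)\}$ and $\Delta_t(Q^*)+\Delta_t(1)=O(t^{-\kappa})$. Then the loss (2) of the greedy policy is $O(t^{-\kappa})$.*

For the unmodified algorithm, the exponent $1-\gamma$ in (b) cannot be improved. With one state, one action, $k=1$ and reward $1$, step $t$ multiplies the error by exactly $1-(1-\gamma)/(t+\omega^2)$. Part (c) shows that the policy escapes this slowdown when $\lambda_P<1$.

The proof replaces the sampled inputs by their conditional densities. It then shows that the resulting regression nearly reproduces a pointwise average of past Bellman targets, and that this average contracts. Throughout, $c$ and $C$ denote positive deterministic constants.

**Sampling densities.** Put $m_i=2+\lceil\log^2i\rceil$ and $\ell(i)=\max(i-m_i,0)$, which is nondecreasing. Choose $i_0$ so that $i-\ell(i)\ge m+2$ for $i\ge i_0$. For such $i$, the conditional density $\rho_i$ of $s_i$ given $\mathcal F_{\ell(i)}$ satisfies
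$$c_P(\epsilon|\mathcal A|)^m\le\rho_i\le C_P.$$
The operator $P:L^2(\nu)\to L^2(\mu)$ has a bounded integral kernel, so it is compact. The function $\rho_i$ is the image under its adjoint of the conditional density of $z_{i-1}$, which is at most $C_P$. Hence all $\rho_i$ lie in a fixed compact set $\mathcal R\subset L^2(\nu)$ whose members obey the displayed bounds.

Let $u_i^\circ$ be the $\mu$-density of the measure $B\mapsto\mathbb E[w_i1_B(z_i)\mid\mathcal F_{\ell(i)}]$. It takes values in a fixed interval $[u_-,u_+]\subset(0,\infty)$. For balanced noise, $u_i^\circ=\chi\rho_i$.

Let $(u_i)_{i\ge1}$ be any functions with values in $[u_-,u_+]$ such that $\sum_{i\ge i_0}\|u_i-u_i^\circ\|_\infty\le C$. We use two choices.

- In general, take $u_i=u_i^\circ$ for $i\ge i_0$ and put $\theta=u_-/u_+$.
- For fixed behavior and balanced noise, Doeblin's theorem puts the conditional law of $z_{i-1}$ within $Ce^{-cm_i}$ of stationarity in total variation. One more transition gives $\|\rho_i-\bar\rho\|_\infty\le Ce^{-cm_i}$, where $\bar\rho\in\mathcal R$ is the stationary density. Take $u_i=\chi\bar\rho$ for all $i$ and put $\theta=1$.

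In both cases $u_i\ge\theta u_j$ for all $i,j$. Define
$$\tilde Q_t=\arg\min_{f\in\mathcal H}\ \sum_{i\le t}(i/t)^p\int(f-T\hat Q_{i-1})^2u_i\,d\mu+\|f\|_{\mathcal H}^2,$$
$$N_t=1+\max_{i\le t}\|\hat Q_i\|,\qquad L_i=\sup_z|\hat Q_{i-1}(z)-\hat Q_{\ell(i)}(z)|.$$

**Lemma 1 (tracking).** *Suppose Assumption 1 and (4) hold; the noise need not be balanced. For $0<\kappa<\alpha/2$ and $\delta>0$ there is $t_1$ such that, with probability at least $1-\delta$, for all $t\ge t_1$,*
$$\|\hat Q_t-\tilde Q_t\|+\Big(\frac1t\sum_{i\le t}L_i^2\Big)^{1/2}\le t^{-\kappa}N_{t-1}.$$
*The time $t_1$ depends on the MDP, kernel and behavior only through the constants above. At each fixed time, the iterate has a deterministic bound with the same dependence.*

The proof is in Appendix A. It does not assume that the iterates stay bounded.

Next put $e_t=\hat Q_t-Q^*$, $g_i=T\hat Q_{i-1}-Q^*$, and
$$\bar g_t=\frac{\sum_{i\le t}i^pu_ig_i}{\sum_{i\le t}i^pu_i},\qquad E_t=\frac1t\sum_{i\le t}(i/t)^p\|e_{i-1}\|,\qquad\bar g_0=0,\quad E_0=0.$$

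**Lemma 2 (compactness).** *Let $\mathcal K\subset L^2(\mu)$ be a compact set of functions with values in $[u_-,u_+]$, and let $d_i=\operatorname{dist}(u_i,\mathcal K)$. There are a compact set $\mathcal K'$ and a constant $C$, both independent of the kernel, such that*
$$\|\tilde Q_t-Q^*-\bar g_t\|\le C\Big[\Delta_t(Q^*)+E_t\sup_{\mathcal K'}\Delta_t+\frac1t\sum_{i\le t}d_i\big((i/t)^p\|e_{i-1}\|+E_t\big)\Big].$$

*Proof.* Completing the square shows that $\tilde Q_t$ minimizes
$$\int(f-Q^*-\bar g_t)^2U_t\,d\mu+\|f\|_{\mathcal H}^2,\qquad U_t=\sum_{i\le t}(i/t)^pu_i\in\Big[\frac{u_-t}{1+p},\,u_+t\Big].$$
Comparing with an arbitrary element of $\mathcal H$ bounds the left side of the lemma by $C\Delta_t(Q^*)+C\Delta_t(\bar g_t)$.

Let $\mathcal G$ be the closure of the image under $P$ of the unit ball of $L^2(\nu)$. It is compact, and its members are bounded by $\sqrt{C_P}$. Since $g_i=\gamma P(\max_b\hat Q_{i-1}-\max_bQ^*)$, we have $g_i\in\|e_{i-1}\|\mathcal G$.

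Suppose first that all $u_i\in\mathcal K$. After division by $t^{1+p}$, the numerator of $\bar g_t$ lies in $E_t\,\overline{\rm conv}(\mathcal K\mathcal G)$ and the denominator lies in $[\frac1{1+p},1]\cdot\overline{\rm conv}\,\mathcal K$. Multiplication is $L^2$-continuous on uniformly bounded sets, and so is division by functions bounded away from zero. Closed convex hulls of compact sets are compact by Mazur's theorem. Hence $\bar g_t\in E_t\mathcal K'$ for a fixed compact set $\mathcal K'$.

In general, replace each $u_i$ by a nearest point of $\mathcal K$. The normalized numerator is pointwise at most $CE_t$ in absolute value and moves by at most $\frac Ct\sum_id_i(i/t)^p\|e_{i-1}\|$ in $L^2$. The normalized denominator is bounded below and moves by at most $\frac1t\sum_id_i$. This gives the last term. □

**Lemma 3 (contraction).** *Let $0<\kappa<\theta(1+p)(1-\gamma)$. There are $c_0,C_0>0$, independent of the kernel, with the following property. If $\|e_i-\bar g_i\|\le c_0E_i+\zeta_i$ for $0\le i\le t$, where $\zeta_i\ge0$, then*
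$$\|e_t\|\le C_0\max_{i\le t}\Big(\frac{i+1}{t+1}\Big)^\kappa\zeta_i.$$

*Proof.* Put $X=\max_{i\le t}(i+1)^\kappa\|e_i-\bar g_i\|$. Pointwise, $\bar g_i=(1-\eta_i)\bar g_{i-1}+\eta_ig_i$, where
$$1\ge\eta_i=\frac{i^pu_i}{\sum_{j\le i}j^pu_j}\ge\frac{\theta(1+p)}{i+p+1}.$$
Define $\gamma'\in(\gamma,1)$ by $\kappa=\theta(1+p)(1-\gamma')$, and set
$$H_i=\frac{\sqrt{C_P}\,(p+2)^\kappa}{\gamma'-\gamma}\,X\,(i+p+2)^{-\kappa}.$$
We claim that $\|\bar g_i\|_\infty\le H_i$ for $i\le t$. This is true at $i=0$. If it holds at $i-1$, then (1) with $h=\bar g_{i-1}$ gives
$$\|g_i\|_\infty\le\gamma H_{i-1}+\sqrt{C_P}\,Xi^{-\kappa}\le\gamma'H_{i-1}.$$
Therefore $\|\bar g_i\|_\infty\le\big(1-\frac{\kappa}{i+p+1}\big)H_{i-1}\le H_i$.

It follows that $\|e_i\|\le CX(i+1)^{-\kappa}$. Since $\kappa<1+p$, also $E_i\le CX(i+1)^{-\kappa}$. The hypothesis now gives $X\le Cc_0X+\max_{i\le t}(i+1)^\kappa\zeta_i$. Take $c_0=1/(2C)$. □

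*Proof of Theorem 2.* Fix $0<\kappa<\min\{\alpha/2,\theta(1+p)(1-\gamma)\}$ and work on the event of Lemma 1. Take $\mathcal K=\chi\mathcal R$, and choose $u_i\in\mathcal K$ for $i<i_0$ as well. Then all $d_i=0$.

Because $\sup_{\mathcal K'}\Delta_t\to0$, Lemmas 1 and 2 verify the hypothesis of Lemma 3 with
$$\zeta_t=C\Delta_t(Q^*)+t^{-\kappa}N_{t-1}$$
beyond a deterministic time $t_2$. Enlarge $t_2$ so that $C_0t_2^{-\kappa}\le1/2$, and take $\zeta_t$ to be a deterministic constant for $t<t_2$.

Lemma 3 gives $N_t\le C+N_t/2$, so $N_t$ has a deterministic bound. Thus $\zeta_t\le C(\Delta_t(Q^*)+t^{-\kappa})\to0$. A second application of Lemma 3 bounds $\|e_t\|$ by a deterministic sequence tending to zero. That sequence is $O(t^{-\kappa})$ under the hypothesis of (b). Since $\delta$ is arbitrary, (a) and (b) follow.

For (c), let $\|f\|_0=\min_c\|f-c\|$ and compute $E_t$ with this seminorm. Since $T(f+c)=Tf+\gamma c$, each $g_i$ is an element of $\|e_{i-1}\|_0\,\mathcal G$ plus a constant. These constants are bounded because $N_t$ is. The $u_i$ are all equal, so $\bar g_t$ is an average with scalar weights. Lemma 2 therefore holds with the new $E_t$ and an extra term $C\Delta_t(1)$.

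Writing $\operatorname{osc}=\sup-\inf$, the analogue of (1) is
$$\operatorname{osc}(Tf-Tg)\le\gamma\lambda_P\operatorname{osc}(h)+2\sqrt{C_P}\,\|f-g-h\|.$$
As $\eta_i$ is scalar, the proof of Lemma 3 applies to $\operatorname{osc}(\bar g_i)$ with $\gamma\lambda_P$ in place of $\gamma$. It gives $\|e_t\|_0=O(t^{-\kappa})$, and (2) finishes the proof. □

**Corollary 1.** *In the Matérn setting of Section 2.3, suppose Assumption 1 holds and $Q^*(\cdot,a)\in H^b$ for every $a$. Use balanced noise and any $p$ with $\theta(1+p)(1-\gamma)\ge1/2$. Then almost surely*
$$\|\hat Q_t-Q^*\|\le t^{-b/(2b+d)+o(1)}.$$

*Proof.* The space $H^b$ is the real interpolation space $(L^2,H^{b+d/2})_{\alpha,2}$ with $\alpha=2b/(2b+d)$. Hence $\Delta_t(Q^*)=O(t^{-\alpha/2})$, and Theorem 2(b) applies to every $\kappa<\alpha/2$. □

This exponent is optimal. With independent states, $r=Q^*-\gamma\int\max_aQ^*\,d\nu$, so estimating $Q^*$ is at least as hard as regressing the rewards. The minimax $L^2$ rate for regression of smoothness $b$ in dimension $d$ is $t^{-b/(2b+d)}$ [17].

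## 4 Practical Variants of Online GPQ

### 4.1 Sparse Dictionaries

The implementation in [1] uses the sparse update of Csató and Opper [18]. Let $\mathcal H_D$ be the span of the features in the current dictionary $D$, and let $\beta_t=\operatorname{dist}_{\mathcal H}(\phi(z_t),\mathcal H_D)^2$. If $\beta_t>\beta_{tol}$, then $z_t$ joins the dictionary. Otherwise the label enters (3) with $\phi(z_t)$ replaced by its projection onto $\mathcal H_D$, and with variance $\omega_t^2+\beta_t$. We do not delete dictionary elements.

**Theorem 3.** *Let Assumptions 1 and 2 hold and let the variances $\omega_t^2$ be balanced. There are $\beta_0,C,C'>0$ such that, for $0<\beta_{tol}\le\beta_0$, the dictionary size has a deterministic bound, and the final dictionary $D$ satisfies almost surely*
$$\limsup_{t\to\infty}\|\hat Q_t-Q^*\|\le C\inf_{f\in\mathcal H_D}\|f-Q^*\|\le C'\Delta_{1/\beta_{tol}}(Q^*).$$

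The right side tends to zero with $\beta_{tol}$.

*Proof.* By (5) in Appendix A, the features form a totally bounded set. Dictionary features are $\sqrt{\beta_{tol}}$-separated, so their number is bounded.

If the points that a dictionary would admit have positive $\mu$-measure, Assumption 1 ensures that one of them is eventually visited. Hence the final dictionary has squared residual at most $\beta_{tol}$ almost everywhere. Projecting $h\in\mathcal H$ onto $\mathcal H_D$ therefore moves it by at most $\sqrt{|\mathcal A|\beta_{tol}}\,\|h\|_{\mathcal H}$ in $L^2$. This gives
$$\operatorname{dist}(f,\mathcal H_D)\le\sqrt{|\mathcal A|}\,\Delta_{1/\beta_{tol}}(f)\qquad\text{for all }f\in L^2(\mu).$$

For each $j$, condition on the history at the $j$-th admission, and consider the estimator on the same trajectory that admits nothing further. Apart from finitely many terms, it is Algorithm 1 on $\mathcal H_D$, which inherits (4). Lemma 1 applies after enlarging $i_0$. For some $j$, this estimator is the actual one.

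Use Lemma 2 with $\mathcal K=\chi\mathcal R$ and Lemma 3 with $\theta=u_-/u_+$. Their constants can be chosen independently of $\beta_{tol}\le1$. The added variance gives $d_i\le C\beta_{tol}$. The seminorms $\Delta_t$ formed from $\mathcal H_D$ decrease to $\operatorname{dist}(\cdot,\mathcal H_D)$, uniformly on $\mathcal K'$.

For small $\beta_0$, the total coefficient of $E_t$ in Lemma 2 is therefore eventually below $c_0$. Boundedness follows as in Theorem 2. Lemma 3 then gives
$$\limsup_t\|e_t\|\le C_0\limsup_t\zeta_t\le C\operatorname{dist}(Q^*,\mathcal H_D).\qquad\square$$

### 4.2 $\epsilon$-Greedy Exploration with Constant Noise

Here $\epsilon$-greedy means that each action other than a chosen maximizer of $\hat Q_{t-1}(s_t,\cdot)$ has probability $\epsilon\le1/|\mathcal A|$. Theorem 2 covers this rule when $\omega_t^2=\omega^2\pi_t(a_t)$. With constant noise, a warm-up suffices.

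**Theorem 4.** *Let Assumptions 1 and 2 hold, and suppose the optimal action is unique at $\nu$-almost every state. Run unmodified Online GPQ with uniformly random actions for $n$ steps and $\epsilon$-greedy actions afterwards. Then*
$$\Pr\big(\|\hat Q_t-Q^*\|\to0\big)\to1\qquad\text{as }n\to\infty.$$

*Proof.* Let $\pi^u$ be the uniform policy and $\pi^\epsilon$ the $\epsilon$-greedy policy of $Q^*$. Take $u_i=u_i^\circ$, $\theta=u_-/u_+$ and $\mathcal K=\omega^{-2}(\pi^u\mathcal R\cup\pi^\epsilon\mathcal R)$. Fix a $\kappa$ allowed by Lemmas 1 and 3.

For $i\le n$ we have $d_i=0$. For $i>n$, $d_i^2$ is at most a constant times the probability, given $\mathcal F_{\ell(i)}$, that the greedy action at $s_i$ is suboptimal. Let $\operatorname{gap}(s)$ be the difference between the two largest values of $Q^*(s,\cdot)$. For any $x>0$, a suboptimal greedy action requires $\operatorname{gap}(s_i)\le4x$, or $\max_a|e_{\ell(i)}(s_i,a)|>x$, or $L_i>x$. Hence
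$$d_i\le C\Big(\nu(\operatorname{gap}\le4x)^{1/2}+\|e_{\ell(i)}\|/x+\sqrt{q_i}\Big),\qquad q_i=\Pr(L_i>x\mid\mathcal F_{\ell(i)}).$$
Choose $x$, and then $x'\le1$, so that the first two terms contribute at most $c_0E_t/2$ in Lemma 2 whenever the errors $\|e_{\ell(i)}\|$ for $n<i\le t$ are at most $x'$.

Apply Azuma's inequality to $q_i-1\{L_i>x\}$ in each residue class modulo $m_t$, and combine it with Lemma 1. With probability at least $1-2\delta$, for all $t$ beyond a time independent of $n$,
$$\sum_{i\le t}q_i\le t^{2/3}+x^{-2}t^{1-2\kappa}N_{t-1}^2.$$
So the terms $\sqrt{q_i}$ contribute $o(1)$ in Lemma 2 as long as $N_{t-1}$ is bounded.

On this event, the proof of Theorem 2 bounds $N_n$ independently of $n$. For large $n$ it also gives $\|e_i\|\le x'$ on $[n/2,n]$.

Suppose inductively that $\|e_i\|\le x'$ on $[n/2,t)$, where $t>n$. Then the hypothesis of Lemma 3 holds up to time $t$ with a deterministic sequence $\zeta_i\to0$ that does not depend on $n$ or $t$. For large $n$, the lemma gives $\|e_t\|\le x'$. This closes the induction, and the same bound shows that $e_t\to0$. □

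## 5 Conclusions

In ergodic MDPs with bounded transition densities, GP Q-learning with frozen labels converges off-policy once the noise is balanced against the behavior policy. The overall noise level can be arbitrary. Without balance, no noise level protects against every exploring behavior. Forgetting removes the slow $t^{-(1-\gamma)}$ mode and recovers the exponent of supervised regression.

The results do not cover deterministic dynamics on a continuum, deletion of dictionary elements, or exploration without a lower bound on action probabilities, which includes the optimistic scheme of [1]. Whether unmodified $\epsilon$-greedy GPQ converges almost surely without a warm-up remains open.

# Appendices

## A Proof of the Tracking Lemma

Write $\phi_i=\phi(z_i)$, $\Sigma=\int\phi\otimes\phi\,d\mu$, $A_t=I+t\Sigma$ and $\|f\|_A^2=\langle f,Af\rangle_{\mathcal H}$. By (4) and duality,
$$\|\phi(z)\|_{A_t^{-1}}^2\le C_kt^{-\alpha},\qquad\Big\|\int\phi\,g\,d\mu\Big\|_{A_t^{-1}}\le t^{-1/2}\|g\|.$$
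Let $\Pi_n$ be the spectral projection of $\Sigma$ onto eigenvalues above $1/n$. Since $\operatorname{tr}\Sigma\le|\mathcal A|$ and $I-\Pi_n\preceq2A_n^{-1}$,
$$\operatorname{rank}\Pi_n\le n|\mathcal A|,\qquad\|(I-\Pi_n)\phi(z)\|_{\mathcal H}^2\le2C_kn^{-\alpha}.\tag{5}$$

The normal equations are $\Lambda_t\hat Q_t=\psi_t$ and $\bar\Lambda_t\tilde Q_t=\bar\psi_t$, where
$$\Lambda_t=I+\sum_{i\le t}(i/t)^pw_i\,\phi_i\otimes\phi_i,\qquad\psi_t=\sum_{i\le t}(i/t)^pw_iy_i\phi_i,$$
$$\bar\Lambda_t=I+\sum_{i\le t}(i/t)^p\!\int\phi\otimes\phi\,u_i\,d\mu,\qquad\bar\psi_t=\sum_{i\le t}(i/t)^p\!\int\phi\,(T\hat Q_{i-1})\,u_i\,d\mu.$$
We have $cA_t\preceq\bar\Lambda_t\preceq CA_t$, and therefore $\|\tilde Q_t\|_{A_t}\le C\sqrt t\,N_{t-1}$.

Comparing with $f=0$ in (3) gives $\|\hat Q_t\|_{\mathcal H}^2\le C\sum_{i\le t}y_i^2$. By induction, each iterate has a deterministic bound.

The terms with $i<i_0$ and the summable differences $u_i-u_i^\circ$ contribute $O(t^{-\alpha})$ to (6) below and $O(N_{t-1})$ to $\|\psi_t-\bar\psi_t\|_{A_t^{-1}}$. Both are within the bounds we prove, so we omit these terms and take $u_i=u_i^\circ$.

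We use one observation repeatedly. If $X_i$ is $\mathcal F_i$-measurable and $\mathbb E[X_i|\mathcal F_{\ell(i)}]=0$ for $i\le n$, then each residue class modulo $m_n$ is a martingale difference sequence.

**Step 1: the Gram operator.** The matrix Freedman inequality [19] concerns a martingale $M$ of symmetric $D\times D$ matrices started at zero. If its increments have norm at most $B$ and its predictable quadratic variation has norm at most $V$, then
$$\Pr(\|M\|\ge x)\le2D\exp\Big(-\frac{x^2}{2V+2Bx/3}\Big).$$

Fix $t$ and take $n=\lceil t^{4/\alpha}\rceil$. By (5), replacing $\phi$ by $\Pi_n\phi$ changes $\Lambda_t-\bar\Lambda_t$ by $O(1/t)$ and leaves a dimension polynomial in $t$. After conjugation by $A_t^{-1/2}$, each centered summand has norm at most $Ct^{-\alpha}$. Its conditional second moment is at most $Ct^{-\alpha-1}I$, because $A_t^{-1/2}\Sigma A_t^{-1/2}\preceq I/t$.

Apply the inequality in each residue class with $x=t^{-\alpha/2}\log t$. Except with probability $O(t^{-2})$,
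$$\|A_t^{-1/2}(\Lambda_t-\bar\Lambda_t)A_t^{-1/2}\|\le Ct^{-\alpha/2}\log^3t.\tag{6}$$
For large $t$ this implies $cA_t\preceq\Lambda_t\preceq CA_t$.

**Step 2: lagged labels.** Put
$$y_i'=r_i+\gamma\max_b\hat Q_{\ell(i)}(s_{i+1},b),\qquad B_i=|y_i'|+|\hat Q_{\ell(i)}(z_i)|.$$
The density bound gives $\mathbb E[B_i^2|\mathcal F_{\ell(i)}]\le CN_{\ell(i)}^2$. The vectors
$$X_i=w_iy_i'\phi_i-\int\phi\,(T\hat Q_{\ell(i)})\,u_i\,d\mu$$
are centered given $\mathcal F_{\ell(i)}$. Doob's $L^2$ inequality in each residue class yields
$$\mathbb E\max_{j\le n}\Big\|\sum_{i\le j}X_i/N_{\ell(i)}\Big\|_{A_n^{-1}}^2\le Cm_nn^{1-\alpha}.$$
By Markov's inequality, except with probability $C/\log^2n$, this maximum is at most $n^{1-\alpha}\log^4n$ and $\sum_{i\le n}B_i^2/N_{\ell(i)}^2\le n\log^2n$. These probabilities are summable over powers of two.

For $n/2<t\le n$ we have $A_t^{-1}\preceq2A_n^{-1}$. The weights $(i/t)^pN_{\ell(i)}$ are nondecreasing in $i$, so summation by parts gives
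$$\Big\|\sum_{i\le t}(i/t)^pX_i\Big\|_{A_t^{-1}}\le Ct^{(1-\alpha)/2}\log^2t\;N_{t-1},\qquad\sum_{i\le t}B_i^2\le Ct\log^2t\;N_{t-1}^2.\tag{7}$$
For all sufficiently large $t'$, the bounds (6) and (7) hold for every $t\ge t'$ with probability at least $1-\delta$. We work on this event.

**Step 3: removing the lag.** Let $\tau_j=y_j-\hat Q_{j-1}(z_j)$ and $Y_t=\sum_{j\le t}(y_j^2+\tau_j^2)$. The normal equations give
$$\Lambda_j(\hat Q_j-\hat Q_{j-1})=w_j\tau_j\phi_j-\big(1-(1-1/j)^p\big)\hat Q_{j-1}.$$
For $j\ge t'$ it follows that
$$\sup_z|\hat Q_j(z)-\hat Q_{j-1}(z)|\le Cj^{-\alpha}|\tau_j|+Cj^{-1}\sqrt{Y_j}.$$
Each $L_i$ is at most a sum of $m_i$ such increments, and increment $j$ occurs in $O(\log^2(j+2))$ of these sums. Hence
$$\sum_{i\le t}L_i^2\le C(t')+C\sum_{t'\le j\le t}\log^4j\,\big(j^{-2\alpha}\tau_j^2+j^{-2}Y_j\big).\tag{8}$$
If $t'$ is large enough, the right side is at most $C(t')+Y_t/32$.

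On the other hand, $|y_i|$ and $|\tau_i|$ are at most $B_i+2L_i$, so $Y_t\le4\sum_iB_i^2+16\sum_iL_i^2$. Together with (7), this gives $Y_t\le C(t')\,t\log^2t\,N_{t-1}^2$. Substituting into (8) and summing over dyadic blocks gives
$$\sum_{i\le t}L_i^2\le C(t')\,t^{1-\alpha}\log^7t\;N_{t-1}^2.\tag{9}$$

**Step 4: conclusion.** The difference $\psi_t-\bar\psi_t$ equals $\sum_i(i/t)^pX_i$ plus
$$\sum_i(i/t)^pw_i(y_i-y_i')\phi_i+\sum_i(i/t)^p\!\int\phi\,(T\hat Q_{\ell(i)}-T\hat Q_{i-1})\,u_i\,d\mu.$$
Both sums have $A_t^{-1}$-norm at most $C(\sum_iL_i^2)^{1/2}$, by Cauchy–Schwarz and $\Lambda_t\preceq CA_t$. Finally,
$$\Lambda_t(\hat Q_t-\tilde Q_t)=\psi_t-\bar\psi_t-(\Lambda_t-\bar\Lambda_t)\tilde Q_t.$$
By (6), (7) and (9),
$$\sqrt t\,\|\hat Q_t-\tilde Q_t\|\le\|\hat Q_t-\tilde Q_t\|_{A_t}\le C(t')\,t^{(1-\alpha)/2}\log^4t\;N_{t-1}.$$
Since $\kappa<\alpha/2$, this bound and (9) prove the lemma for a large enough $t_1$. □

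## B Proof of Theorem 1

### B.1 Construction

Let $\mathcal S=\mathbb R/2\pi\mathbb Z$, with every state drawn independently from the uniform law $\nu$. Each action has its own GP with kernel $\sum_{j\in\mathbb Z}\lambda_j\cos j(s-s')$, where $\lambda_j\propto e^{-\sigma^2j^2/2}$.

There are two *seed* actions $\pm$, two *teams* of two *probe* actions each, and one idle action. The seeds have rewards $\epsilon\pm\cos Js$. All other rewards equal $\epsilon$.

We choose a width $\eta$ small in terms of $\gamma$, then $\epsilon\le1/20$ small in terms of $\gamma$ and $\eta$, and finally the integer $J$ large. Constants $C$ may depend on everything except $J$. The notation $o(1)$ refers to $J\to\infty$, uniformly over the times considered.

Choose $t_0=2^{k_0}$ with $1\le t_0\lambda_J/\omega^2<2$. *Phase* $k$ is the interval $I_k=(2^k,2^{k+1}]$. *Era* $n\ge0$ consists of the phases with $2^nk_0\le k<2^{n+1}k_0$, and era $-1$ consists of the times up to $t_0$.

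Let $j_n$ be the integer nearest to the positive solution of $\sigma^2j^2/2=\frac34\,2^nk_0\log2$. Then
$$t\lambda_{j_n}\to\infty\quad\text{and}\quad t\lambda_{2j_n}\to0,\qquad\text{uniformly over }n\ge0\text{ and }2^nk_0\le\log_2t\le2^{n+1}k_0.\tag{10}$$

The policies are as follows.

- Each seed has probability $\epsilon$ up to time $t_0$ and $1/8$ afterwards.
- For $n\ge0$, team $n\bmod2$ uses the sets $E_\pm=\{s:0<\pm\cos j_ns<\eta\}$ during eras $n-1$ and $n$.
- In phase $k\ge k_0$, probe number $k\bmod2$ of each team has probability $\epsilon+\frac18\,1_E(s)$. Here $E=E_+$ if $\lfloor k/2\rfloor$ is even, and $E=E_-$ otherwise.
- In era $-1$, both probes of team $0$ have probability $\epsilon+\frac18\,1_{E_+\cup E_-}(s)$.
- In all other cases a probe has probability $\epsilon$. The idle action receives the remainder, which is at least $\epsilon$.

Lemma 1 applies with $u_i(s,a)=\omega^{-2}\pi_i(a|s)$ and with constants independent of $J$. We work on its event.

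Put $v_t=\int\max_a\hat Q_t\,d\nu$ and $h_i=\epsilon+\gamma v_{i-1}$. The target $T\hat Q_{i-1}$ equals $h_i\pm\cos Js$ on the seeds and $h_i$ elsewhere. Let
$$W_t=\frac1t\sum_{i\le t}|h_i|,\qquad M_t=1+\max_{i\le t}W_i.$$
Since $\|\tilde Q_t\|\le C(1+W_t)$, Lemma 1 gives $N_t\le CM_t$. Hence $|h_{t+1}|\le CM_t$ and $M_{t+1}\le(1+C/t)M_t$. Consequently
$$M_{2t}\le CM_t,\qquad\Big|v_t-\int\max_a\tilde Q_t\,d\nu\Big|\le Ct^{-\kappa}M_t.\tag{11}$$

The seed probability $\pi_i(+)$ does not depend on the state. With $n_t=\sum_{i\le t}\pi_i(+)$, we therefore have
$$\tilde Q_t(s,\pm)=c_t\pm b_t\cos Js,\qquad c_t=\frac{\sum_{i\le t}\pi_i(+)h_i}{n_t+\omega^2/\lambda_0},\qquad b_t=\frac{n_t}{n_t+\omega^2/\lambda_J}.$$

Write $H_k=\sum_{i\in I_k}h_i$. For an absolute constant $G\ge4$ fixed below, we prove by induction on $k\ge k_0$ that
$$h_i>0\ \text{ on }I_k,\qquad H_k\ge G\sum_{i\le2^k}|h_i|.\tag{12}$$

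### B.2 The First Phase

For $t\le t_0$, the policy is constant in time and $b_t\le2\epsilon$. Let $\bar h_t=\frac1t\sum_{i\le t}h_i$. Since $\Delta_t(1)=O(t^{-1/2})$, the function $\tilde Q_t$ is within $Ct^{-1/2}M_t$ of the function equal to $\bar h_t\pm b_t\cos Js$ on the seeds and $\bar h_t$ elsewhere. By (11),
$$h_{t+1}=\gamma\bar h_t+\epsilon_t+O(t^{-\kappa}M_t),\qquad\epsilon\le\epsilon_t\le3\epsilon.$$

Beyond a time independent of $J$, this gives $|h_{t+1}|\le\frac{1+\gamma}2M_t+1$, so $M_{t_0}\le C$. The resulting recursions for $\bar h_t$ and $W_t$ contract by the factor $1-\frac{1-\gamma}{t+1}$. For large $J$ they give
$$\bar h_{t_0}>0,\qquad W_{t_0}\le\frac{4\epsilon}{1-\gamma}.$$

For $t_0\le t<2t_0$, the seeds and (11) give $v_t\ge c_t+\frac2\pi b_t-o(1)$. Inductively, $c_t>0$ and $h_{t+1}>0$.

When $t\ge3t_0/2$ we have $n_t\ge t_0/16$, so $b_t\ge1/17$ and $h_{t+1}\ge\gamma/30$. Thus $H_{k_0}\ge\gamma t_0/60$. For small $\epsilon$, this proves (12) at $k_0$.

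### B.3 Amplification

Assume (12) for the phases $k_0,\dots,k$. Then $H_l/2^l$ at least doubles from each of these phases to the next, and $M_{2^{k+1}}\le CH_k/2^k$.

Let $2^{k+1}\le t<2^{k+2}$, let $n$ be the era of phase $k+1$, and put $j=j_n$. Consider the probe $a$ of team $n\bmod2$ that was active in phase $k$. By symmetry we may assume it was active on $E_+$. It was also sampled on $E_-$ in phase $k-2$, and it has probability $\epsilon$ in phase $k+1$. At most $\sqrt t$ times precede era $n-1$. Therefore
$$U:=\frac1t\sum_{i\le t}\pi_i(a|\cdot)=U^0+O(t^{-1/2}),\qquad U^0=\epsilon+q_+1_{E_+}+q_-1_{E_-},$$
with $q_\pm\in[\frac1{128},\frac18]$.

Let $F=\{\cos js>0\}$, and let $f$ solve
$$\int fg\,U\,d\nu+\frac{\omega^2}t\langle f,g\rangle_{\mathcal H}=\int_Fg\,d\nu\tag{13}$$
for all $g$ in the RKHS of action $a$. The normal equation for $\tilde Q_t(\cdot,a)$ has the same symmetric bilinear form, so
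$$\int_F\tilde Q_t(s,a)\,d\nu=\frac1t\sum_{i\le t}\xi_ih_i,\qquad\xi_i=\int f\,\pi_i(a|\cdot)\,d\nu.\tag{14}$$

**Reduction to two dimensions.** Taking $g=f$ in (13) shows that $\|f\|$ and $\frac{\omega^2}t\|f\|_{\mathcal H}^2$ are at most $1/\epsilon$. Replacing $U$ by $U^0$ preserves these bounds and changes $f$ by $o(1)$ in $L^2$.

By uniqueness, the solution for $U^0$ is even and $2\pi/j$-periodic. Its part at frequencies $2j$ and above has squared norm at most $t\lambda_{2j}/(\omega^2\epsilon)$, which is $o(1)$ by (10). Against $g=1$ and $g=\cos js$, the penalty term in (13) is $O(1/(t\lambda_j))=o(1)$. Hence $f=f^0+o(1)$ in $L^2$, where $f^0$ is the affine function of $\cos js$ satisfying
$$\int f^0U^0\,d\nu=\frac12,\qquad\int f^0\cos(js)\,U^0\,d\nu=\frac1\pi.$$

This system does not depend on $j$, and it remains nonsingular at $\epsilon=0$. The variable $x=\cos(js)/\eta$ has density $\frac\eta\pi(1+O(\eta^2))$ on $(-1,1)$. Let $q$ equal $q_+$ on $(0,1)$ and $q_-$ on $(-1,0)$. Letting $\epsilon\to0$ and then $\eta\to0$, we obtain, uniformly in $q_\pm$ and $|x|\le1$,
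$$\eta^2f^0\to\frac{x-\bar x}{\int_{-1}^1(x-\bar x)^2q\,dx},\qquad\bar x=\frac{q_+-q_-}{2(q_++q_-)}\le\frac12-\frac1{17}.$$
The limit is uniformly bounded, and its integral over $(0,1)$ is bounded below by a positive absolute constant. Also $\epsilon\int f^0d\nu\to0$ as $\epsilon\to0$ with $\eta$ fixed.

Hence there are absolute constants $0<c'\le c''$ such that, with the parameters chosen in the stated order:

- $\xi_i\ge c'/\eta$ on $I_k$;
- $|\xi_i|\le1/4$ on $I_{k+1}$;
- $|\xi_i|\le c''/\eta$ at all other times since the start of era $n-1$.

Before that era, $|\xi_i|\le1/\epsilon$. Those times contribute at most $\sqrt t\,M_t/\epsilon=o(H_k)$ to the sum in (14). Fix $G=4c''/c'$.

**The inductive step.** Suppose $h_i>0$ for $t_0<i\le t$. Since $\bar h_{t_0}>0$ and $n_t\le t/8$, for large $J$ we have
$$c_t\ge\frac1{2t}\sum_{2^{k+1}<i\le t}h_i.$$
Bound the maximum over actions from below by the probe on $F$ and by the better seed off $F$. The seeds contribute at least $c_t/2$, which covers any negative contribution of phase $k+1$ to (14). By (11) and (12),
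$$t\,v_t\ge\frac{c'}\eta H_k-\frac{c''}{\eta G}H_k-o(H_k)\ge\frac{c'}{2\eta}H_k.\tag{15}$$
In particular $h_{t+1}>0$, so the argument continues through the phase. Summing over $t$ gives $H_{k+1}\ge\gamma c'H_k/(4\eta)$. If $\eta\le\gamma c'/(8G)$, then
$$H_{k+1}\ge2GH_k\ge G\sum_{i\le2^{k+1}}|h_i|.$$
This proves (12) for $k+1$.

Finally, $H_k/2^k\to\infty$, so (15) gives $\|\hat Q_t\|\ge v_t\to\infty$. □
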